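# THE LEARNING COMPONENT OF DYNAMIC ALLOCATION INDICES ALONG A SAMPLE PATH

Claude

*Autonomous unpublished manuscript*

The dynamic allocation index of an arm exceeds its expected immediate reward by an amount called the learning component. This is known to fall when the prior sample size grows with the expected reward held fixed. An actual observation, however, moves the expected reward, and may multiply the learning component by an arbitrarily large factor. We ask whether sampling nevertheless uses the learning component up. For a Bernoulli arm with a beta prior we show that every observation, success or failure, strictly reduces it on the log-odds scale. It follows that the index is a supermartingale. With conjugate priors, the supermartingale property holds for five of the six types of exponential family with quadratic variance function. For the sixth, the hyperbolic secant type, it fails at every discount factor when the convolution parameter is small enough. It can also fail for Bernoulli arms with three-point priors.

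*AMS subject classifications.* 62C10, 62L05, 60G40, 90C40.

*Key words and phrases.* Dynamic allocation index, Gittins index, supermartingale, comparison of experiments, quadratic variance function.

## 1. Introduction

In a Bayesian multiarmed bandit problem, a pull earns a reward and also reveals something about the arm pulled. When rewards are discounted geometrically, it is optimal to pull an arm whose dynamic allocation (or Gittins) index is largest [Gittins and Jones (1974)]. Gittins and Wang (1992), referred to below as GW, split the index into the expected immediate reward and a *learning component*, the premium paid for what remains to be found out. This paper studies what happens to that premium as the arm is sampled.

A *reward process* is a sequence $X_1,X_2,\dots$ of rewards, independent and identically distributed given an unknown parameter. We take the parameter to be their mean $\theta$. Its current distribution $\Pi$ is the *state* of the process, and $\Pi_t$ is the state after $t$ further observations. We assume $E|X_1|<\infty$ and fix a discount factor $a\in(0,1)$. For a stopping time $\tau$, with $1\le\tau\le\infty$, put

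$$w_\tau(\theta)=\sum_{t\ge0}a^tP_\theta(\tau>t),$$

so that $1\le w_\tau\le(1-a)^{-1}$. The expected discounted time and reward up to $\tau$ are

$$W_\tau(\Pi)=\int w_\tau\,d\Pi,\qquad R_\tau(\Pi)=E\sum_{t<\tau}a^tX_{t+1}=\int\theta\,w_\tau\,d\Pi.\tag{1}$$

The index, the expected immediate reward and the learning component are

$$\nu(\Pi)=\sup_\tau\frac{R_\tau(\Pi)}{W_\tau(\Pi)},\qquad \mu(\Pi)=\int\theta\,d\Pi,\qquad \ell(\Pi)=\nu(\Pi)-\mu(\Pi)\ge0.$$

Most of our processes come from a natural exponential family

$$F_\eta(dx)=e^{\eta x-\psi(\eta)}H(dx),\qquad\theta=\psi'(\eta),$$

whose natural parameter space is open. A conjugate prior has density proportional to $e^{\Sigma\eta-n\psi(\eta)}$ in $\eta$, where $n>0$ and $\Sigma/n$ is a possible value of $\theta$. We denote this state by $(\Sigma,n)$. An observation $x$ changes it to $(\Sigma+x,n+1)$, and $\mu(\Sigma,n)=\Sigma/n$ [Diaconis and Ylvisaker (1979)].

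The following is contained in Theorem 2 and Example 1 of GW, together with location equivariance.

**THEOREM 1.** *For Bernoulli rewards, and for normal rewards with known variance, $\ell(\lambda n,n)$ is nonincreasing in $n$ for fixed $\lambda$. In the normal case it does not depend on $\lambda$.*

Yao (2006) sharpened the normal case. Yu (2011a, b) extended the monotonicity to general conjugate exponential families and to Dirichlet processes. Bayraktar and Wang (2026) give related comparisons of posterior updates under nonconjugate priors. All these results compare states with matching means, whereas successive states of an arm have different means. For successive states, the inequalities of Bellman (1956) and the break-even observations of Clayton and Berry (1985) and Yu (2011a, b) tell us in which direction the index moves. They do not weigh its rises against its falls.

A single observation can certainly increase $\ell$. For a Bernoulli arm with $a=0.9$, the tables in Gittins (1989) give the indices $0.845$ and $0.707$ for the priors $\mathrm{Beta}(3,1)$ and $\mathrm{Beta}(3,2)$. One failure thus raises $\ell$ from $0.095$ to $0.107$. We therefore ask two questions.

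1. Is there a scale on which the learning component falls with every observation?
2. On the original scale, does it fall on average?

Since $\mu(\Pi_t)$ is a martingale, the second question is whether

$$E\,\nu(\Pi_1)\le\nu(\Pi)\tag{2}$$

holds in every state, that is, whether the index is a supermartingale.

For a concave function of $\Pi$, such as the mean plus a positive multiple of the standard deviation, the analogue of (2) is Jensen's inequality [DeGroot (1962); see also Guha (2026), Section 6.2]. That argument is not available for $\nu$, which is a supremum over stopping rules. Indeed an observation allows a better rule to be chosen, which works against (2).

Section 2 answers both questions affirmatively for Bernoulli arms with beta priors. The appropriate scale is the log odds, and the result extends the Bernoulli case of Theorem 1 from rays to the whole coordinatewise order on the beta parameters. Section 3 proves (2) for normal, binomial, Poisson, gamma and negative binomial rewards, and for the corresponding costs. The normal and gamma cases can also be read off from GW and Yu (2011a) by equivariance; the others appear to be new. Section 4 shows that (2) can fail for the one remaining type of family with quadratic variance function. Since Yu's theorem covers that family, (2) is not a consequence of monotonicity at a fixed mean.

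Our positive results rest on comparison of experiments in the sense of Blackwell (1953). Randomized stopping times were used in this context by GW, and Yao (2006, Lemma 1) compared normal indices by adding noise to the observations. The additional step here is to write the index in terms of a *pair* of priors, chosen so that the same noise acts correctly on both.

## 2. Bernoulli reward processes

We begin with a lemma which holds for any reward process. For two priors $P$ and $Q$ define

$$\rho(P,Q)=\sup_\tau\frac{W_\tau(P)}{W_\tau(Q)},$$

so that $1\le\rho\le(1-a)^{-1}$.

A *simulation* is a rule which produces $X'_t$ as a measurable function of $X_1,\dots,X_t$ and an auxiliary random element $\omega$. The law of $\omega$ is part of the rule, and $\omega$ is independent of the parameter and the observations. The simulation *carries $P$ to $P'$* if $(X'_t)$ has the law of the observation sequence under the prior $P'$ whenever $(X_t)$ has its law under $P$.

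**LEMMA 1.** *If a single simulation carries $P$ to $P'$ and $Q$ to $Q'$, then $\rho(P',Q')\le\rho(P,Q)$.*

**PROOF.** Apply a stopping rule $\tau'$ to $(X'_t)$. For fixed $\omega$ this defines a stopping time $\tau_\omega$ for $(X_t)$. Hence, for any constant $K$,

$$W_{\tau'}(P')-KW_{\tau'}(Q')=E_\omega\{W_{\tau_\omega}(P)-KW_{\tau_\omega}(Q)\}.\tag{3}$$

When $K=\rho(P,Q)$, the expression in braces is nonpositive for every $\omega$. □

For the rest of this section the rewards are Bernoulli, and $(\alpha,\beta)$ denotes the state $\mathrm{Beta}(\alpha,\beta)$. Thus $\mu=\alpha/(\alpha+\beta)$. By (1),

$$R_\tau(\alpha,\beta)=\mu W_\tau(\alpha+1,\beta),\qquad W_\tau(\alpha,\beta)-R_\tau(\alpha,\beta)=(1-\mu)W_\tau(\alpha,\beta+1).$$

Dividing and taking the supremum over $\tau$ gives

$$\frac{\nu}{1-\nu}=K(\alpha,\beta)\frac{\mu}{1-\mu},\qquad K(\alpha,\beta)=\rho\{(\alpha+1,\beta),(\alpha,\beta+1)\}.\tag{4}$$

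So $\log K=\operatorname{logit}\nu-\operatorname{logit}\mu$ is the learning component on the log-odds scale. The rule which takes a second and last observation only after a success has $w_\tau=1+a\theta$, and this shows that $K>1$.

**THEOREM 2.** *For a Bernoulli reward process, $K(\alpha,\beta)$ is strictly decreasing in each of $\alpha>0$ and $\beta>0$. In particular, every observation reduces $\operatorname{logit}\nu-\operatorname{logit}\mu$.*

**PROOF.** We use a standard fact about beta distributions. If $\theta\sim\mathrm{Beta}(u,v)$ and $B\sim\mathrm{Beta}(u+v,h)$ are independent, then

$$B\theta\sim\mathrm{Beta}(u,v+h),\qquad 1-B(1-\theta)\sim\mathrm{Beta}(u+h,v).\tag{5}$$

Let $P=(\alpha+1,\beta)$ and $Q=(\alpha,\beta+1)$. Both have parameter sum $\alpha+\beta+1$, so the same $B$ serves for both.

Fix $h>0$. Draw $B\sim\mathrm{Beta}(\alpha+\beta+1,h)$ and, given $B$, independent Bernoulli variables $I_1,I_2,\dots$ with mean $B$. These make up $\omega$. Consider the two simulations

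$$X'_t=I_tX_t\qquad\text{and}\qquad X'_t=1-I_t(1-X_t).$$

Given $\theta$ and $B$, they produce independent trials with success probabilities $B\theta$ and $1-B(1-\theta)$, respectively. By (5), the first carries $P$ and $Q$ to the corresponding pair for the state $(\alpha,\beta+h)$. The second does the same for $(\alpha+h,\beta)$. Lemma 1 now gives $K'\le K$, where $K=K(\alpha,\beta)$ and $K'$ is the value in either new state.

For strictness, choose $N$ with $a^{N+1}/(1-a)\le(K-1)/2$. The event $\{I_1=\dots=I_N=0\}$ has probability $p>0$. On this event $X'_1,\dots,X'_N$ are constants, so the events $\{\tau_\omega>t\}$, $t\le N$, do not depend on the observations. Consequently

$$W_{\tau_\omega}(P)-KW_{\tau_\omega}(Q)\le\frac{a^{N+1}}{1-a}-(K-1)W_{\tau_\omega}(Q)\le-\frac{K-1}{2}.$$

The left side of (3) is therefore at most $-p(K-1)/2$ for every $\tau'$. It follows that $K'\le K-(1-a)p(K-1)/2$. □

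**COROLLARY 1.** *For a Bernoulli reward process with a beta prior,*

$$\frac{\alpha}{\alpha+\beta}\,\nu(\alpha+1,\beta)+\frac{\beta}{\alpha+\beta}\,\nu(\alpha,\beta+1)<\nu(\alpha,\beta).$$

*Thus $\nu(\Pi_t)$ and $\ell(\Pi_t)$ are strict supermartingales.*

**PROOF.** Let

$$\phi_K(x)=\frac{Kx}{1-x+Kx},\qquad0<x<1.$$

This is strictly increasing in $K$, and concave in $x$ when $K\ge1$. With $K=K(\alpha,\beta)$, equation (4), Theorem 2 and Jensen's inequality give

$$E\,\nu(\Pi_1)<E\,\phi_K\{\mu(\Pi_1)\}\le\phi_K(\mu)=\nu(\alpha,\beta).\qquad\square$$

By optional sampling, no pilot sample can raise the expected index, however it is stopped. Theorem 2 also shows that one value of the index bounds all later ones. After $i$ successes and $j$ failures, with $i+j\ge1$,

$$\nu(\alpha+i,\beta+j)<\frac{K(\alpha,\beta)(\alpha+i)}{K(\alpha,\beta)(\alpha+i)+\beta+j}.$$

In the numerical example of Section 1, $K$ falls from about $1.82$ to about $1.61$.

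*Note 1.* Both results extend to binomial rewards, expressed as the proportion of successes in a batch of $k$ trials. Equation (4) is unchanged. For the simulation, put the outcomes in each batch in a uniformly random order and treat each trial as above. For strictness, use the event that the first $Nk$ indicators vanish. The rule with $w_\tau=1+a\theta^k$ shows that $K>1$.

*Note 2.* The weak inequalities make no use of geometric discounting. They hold for any summable nonnegative weights whose first term is positive. In particular they hold for the index $\nu^T$ defined by stopping times $\tau\le T$, with or without discounting. Since $\nu^T$ increases with $T$, the finite-horizon index $\nu^{N-t}(\Pi_t)$, $0\le t<N$, is also a supermartingale.

The choice of scale matters. As $\alpha\to0$ we have $\ell(\alpha,\beta)\to0$, because $K\le(1-a)^{-1}$. On the other hand $\ell(\alpha+1,\beta)$ stays away from zero, because $K(\alpha+1,\beta)\ge K(2,\beta)>1$. One success can therefore multiply $\ell$ by an arbitrarily large factor. In fact, monotonicity in both real parameters characterizes the log odds.

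**THEOREM 3.** *Let $\chi$ be continuous and strictly increasing on $(0,1)$. Suppose that, for every $a\in(0,1)$, $\chi(\nu)-\chi(\mu)$ is nonincreasing in each of $\alpha>0$ and $\beta>0$. Then $\chi$ is an affine function of the logit.*

**PROOF.** Stopping at the first failure gives $w_\tau=(1-a\theta)^{-1}$. As $(\alpha,\beta)\to(0,0)$, the two priors in (4) converge to point masses at 1 and 0. Hence $K\to(1-a)^{-1}$.

Given $p,q\in(0,1)$, the state $(\varepsilon^2p,\varepsilon^2(1-p))$ lies below $(\varepsilon q,\varepsilon(1-q))$ in both coordinates for small $\varepsilon$. Put $G=\chi\circ\operatorname{logit}^{-1}$ and $c=-\log(1-a)$. Letting $\varepsilon\to0$ yields

$$G(x+c)-G(x)\ge G(y+c)-G(y),\qquad x=\operatorname{logit}p,\quad y=\operatorname{logit}q.$$

Since $x$ and $y$ are arbitrary, $G(x+c)-G(x)$ does not depend on $x$, for each $c>0$. A continuous function with this property is affine. □

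Corollary 1 depends on the form of the prior.

**EXAMPLE 1 (Priors with two or three atoms).** Suppose $\Pi$ has masses $1-p$ and $p$ at $\theta_0<\theta_1$. Then (1) gives the familiar form

$$\nu=\theta_0+(\theta_1-\theta_0)\phi_M(p),\qquad M=\sup_\tau\frac{w_\tau(\theta_1)}{w_\tau(\theta_0)}\ge1.$$

This is concave in $p$, so (2) holds.

Now let $\Pi$ have masses proportional to $\varepsilon$, $1$ and $(1-a)\varepsilon$ at $0$, $\frac12$ and $1$. Then $R_\tau-\frac12W_\tau$ is a positive multiple of $(1-a)w_\tau(1)-w_\tau(0)\le0$. Hence $\nu(\Pi)\le\frac12$.

Write $b=1-a/2$. After a success, use the rule which stops at the first failure. It has $w_\tau(\frac12)=1/b$ and $w_\tau(1)=1/(1-a)$, so

$$\nu(\Pi_1)\ge\frac12+\frac{b\varepsilon}{1+2b\varepsilon}.$$

After a failure, use the rule which stops if its first observation is a failure and otherwise never stops. It has $w_\tau(0)=1$ and $w_\tau(\frac12)=b/(1-a)$, so

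$$\nu(\Pi_1)\ge\frac12-\frac{(1-a)\varepsilon}{b}.$$

Each outcome has probability $\frac12+O(\varepsilon)$, and therefore

$$E\,\nu(\Pi_1)-\nu(\Pi)\ge\frac{a^2\varepsilon}{8b}+O(\varepsilon^2).$$

Thus for every discount factor (2) fails for some three-point prior.

## 3. Reward processes with quadratic variance functions

Morris (1982) classified the natural exponential families whose variance is a polynomial of degree at most two in the mean. Up to transformations $x\mapsto cx+d$ with $c\ne0$, they are the normal, Poisson, binomial, gamma, negative binomial and generalized hyperbolic secant families. The last four have a known convolution parameter $k$. The index is not equivariant when $c<0$, so costs have to be considered as well as rewards.

**THEOREM 4.** *Suppose the rewards come from a normal, binomial, Poisson, gamma or negative binomial natural exponential family, or from any affine image of one. Then (2) holds for every conjugate prior and every discount factor.*

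The main step is an analogue of Theorem 2, on the logarithmic scale, for the last three families. In each of them $\theta>0$, and we define $\Pi^*(d\theta)=\theta\,\Pi(d\theta)/\mu$. Then $R_\tau(\Pi)=\mu W_\tau(\Pi^*)$. The indices for the rewards $X_t$ and $-X_t$ are therefore, respectively,

$$\mu\,\rho(\Pi^*,\Pi)\qquad\text{and}\qquad-\mu/\rho(\Pi,\Pi^*).\tag{6}$$

Let $\mathrm{Ga}(u,v)$ be the gamma distribution with shape $u$ and rate $v$. Let $\mathrm{NB}(k,p)$ be the distribution with masses

$$\frac{\Gamma(k+x)}{\Gamma(k)\,x!}\,p^x(1-p)^k,\qquad x=0,1,\dots.$$

In the state $(\Sigma,n)$ the two priors are as follows.

| Observations | Parameter | Law under $\Pi$ | Law under $\Pi^*$ |
|---|---|---|---|
| Poisson with mean $\theta$ | $\theta=e^\eta$ | $\mathrm{Ga}(\Sigma,n)$ | $\mathrm{Ga}(\Sigma+1,n)$ |
| $\mathrm{Ga}(k,\lambda)$ | $\lambda=-\eta$ | $\mathrm{Ga}(kn+1,\Sigma)$ | $\mathrm{Ga}(kn,\Sigma)$ |
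| $\mathrm{NB}(k,p)$ | $p=e^\eta$ | $\mathrm{Beta}(\Sigma,kn+1)$ | $\mathrm{Beta}(\Sigma+1,kn)$ |

**LEMMA 2.** *For these three families, $\rho(\Pi^*,\Pi)$ and $\rho(\Pi,\Pi^*)$ are nonincreasing in each of $\Sigma$ and $n$. In particular, no observation can increase $\log\nu-\log\mu$.*

**PROOF.** By Lemma 1, it suffices to find a single simulation which carries $\Pi$ and $\Pi^*$ to their counterparts in the new state.

*Increasing $n$ to $n+h$.* We first show that, for $c\ge0$, an observation from $F_\eta$ can be converted into one from $F_{\eta-c}$ without knowledge of $\eta$. The law $F_\eta$ is infinitely divisible on $[0,\infty)$, with no drift and Lévy measure $e^{\eta y}\Lambda(dy)$. In the three cases $\Lambda$ is, respectively, a unit mass at 1, the measure $k\,dy/y$ on $(0,\infty)$, and the measure with mass $k/j$ at each integer $j\ge1$.

Let $Y$ and $Z$ be independent variables of the same kind, with Lévy measures

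$$e^{(\eta-c)y}\Lambda(dy)\qquad\text{and}\qquad(1-e^{-cy})e^{\eta y}\Lambda(dy).$$

Then $Y\sim F_{\eta-c}$ and $Y+Z\sim F_\eta$. Changing the parameter from $\eta_0$ to $\eta$ multiplies their joint law by a factor proportional to $e^{(\eta-\eta_0)(Y+Z)}$. Hence the conditional law of $Y$ given $Y+Z$ is free of $\eta$, and sampling from it makes the required conversion.

Now draw a variable $C\ge0$ once, and convert every observation independently using $c=C$. In the three cases take, respectively,

$$C=\log(1+h/n),\qquad C\sim\mathrm{Ga}(kh,\Sigma),\qquad e^{-C}\sim\mathrm{Beta}(\Sigma+kn+1,kh).$$

By scaling, additivity of gamma variables and (5), respectively, $\eta-C$ has the law given in the table with $n+h$ in place of $n$. This is true under both $\Pi$ and $\Pi^*$.

*Increasing $\Sigma$ to $\Sigma+h$.* In the Poisson case, draw $\zeta\sim\mathrm{Ga}(h,n)$ once and add to the observations independent Poisson variables with mean $\zeta$. In the gamma case, multiply every observation by $(\Sigma+h)/\Sigma$.

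The negative binomial case needs a sequential construction. If the current law of $p$ is $\mathrm{Beta}(u,v)$, the next observation $X$ has masses

$$\frac{\Gamma(k+x)\,\Gamma(u+x)\,\Gamma(k+v)\,\Gamma(u+v)}{x!\,\Gamma(k)\,\Gamma(u)\,\Gamma(v)\,\Gamma(k+u+v+x)}.\tag{7}$$

As is well known, this is symmetric in $k$ and $u$. So $X$ may equally be generated by taking $q\sim\mathrm{Beta}(k,v)$ and then $X\sim\mathrm{NB}(u,q)$. In that representation, $q$ given $X$ has the law $\mathrm{Beta}(k+X,u+v)$.

Given $X$ and a number $d>0$, draw $q$ from this conditional law, and then draw $Z\sim\mathrm{NB}(d,q)$. Conditionally on $q$ we have $X+Z\sim\mathrm{NB}(u+d,q)$. Thus $X+Z$ has the masses (7) with $u+d$ in place of $u$. This operation depends on $(u,v)$ only through $u+v$.

Let $S_t$ and $S'_t$ be the sums of the first $t$ original and simulated observations. Obtain $X'_{t+1}$ by applying the operation to $X_{t+1}$, with fresh randomization and with

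$$u+v=\Sigma+S_t+k(n+t)+1,\qquad d=h+S'_t-S_t.$$

Here $d\ge h$, since the operation never decreases an observation. Put $i=0$ under $\Pi$ and $i=1$ under $\Pi^*$. Given the whole past, the law of $p$ is beta with $u=\Sigma+i+S_t$ and $v=k(n+t)+1-i$. Hence $X'_{t+1}$ has the predictive law corresponding to

$$\mathrm{Beta}\{\Sigma+h+i+S'_t,\ k(n+t)+1-i\}.$$

For both values of $i$, this is the law required for a process started in the new state.

The last assertion follows from (6), because an observation increases $n$ and does not decrease $\Sigma$. □

**PROOF OF THEOREM 4.** Conjugacy and (2) are preserved by increasing affine transformations. The normal and binomial families are closed under reflection, up to translation. Theorem 1 and Note 1 therefore settle these two types.

For the other three, Lemma 2 shows that neither ratio in (6) increases after an observation. The index after one observation is thus at most $\mu(\Pi_1)\rho(\Pi^*,\Pi)$ for rewards $X_t$, and at most $-\mu(\Pi_1)/\rho(\Pi,\Pi^*)$ for rewards $-X_t$. Taking expectations gives (2). □

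## 4. Hyperbolic secant reward processes

The remaining family has

$$\psi(\eta)=-k\log\cos\eta,\qquad|\eta|<\pi/2,\qquad k>0.$$

Its mean is $\theta=k\tan\eta$ and its variance is $k/\cos^2\eta=k+\theta^2/k$. In the state $(y,m)$ the prior density is proportional to $e^{y\eta}(\cos\eta)^{km}$. Since

$$E_\eta X_1^2\le(k+k^2)/\cos^2\eta,\tag{8}$$

we have $E|X_1|<\infty$ in every state.

**THEOREM 5.** *For each $a\in(0,1)$ and $n>0$ there is a $\Sigma$ such that, for all sufficiently small $k$, the hyperbolic secant reward process satisfies*

$$E\,\nu(\Sigma+X_1,n+1)>\nu(\Sigma,n).$$

When $k$ is small, nearly all observations are close to zero, and information arrives through rare large values of either sign. One stopping rule is best for exploiting large positive values, and another for escaping large negative ones. We shall choose $\Sigma$ so that the two rules tie. A large observation then shows which rule to use, and this gain outweighs the loss of uncertainty.

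The proof needs two lemmas. Suppose $k\le1$, and write $\delta=k^{1/5}$, $A=a/(1-a)$, and

$$f(m)=\frac{A}{m(m+1)},\qquad g(m)=\sum_{t\ge0}\frac{a^{t+1}}{(m+t)(m+t+1)}=\frac1m-(1-a)\sum_{t\ge0}\frac{a^t}{m+t}.\tag{9}$$

Positive and negative parts are denoted by $y^\pm=\max(\pm y,0)$.

**LEMMA 3.** *There is a constant $C$, depending only on $a$ and $m$, such that for all real $y$ and all $k\le1$,*

$$\ell(y,m)\ge y^+f(m)+y^-g(m)-C\delta(1+|y|).$$

**PROOF.** Put $b=\delta(1+|y|)$. We first show that in the state $(y,m)$,

$$P(|X_1|>b)\le6\delta.\tag{10}$$

The set $D=\{\eta:\cos\eta<\delta/(1+|y|)\}$ has length at most $\pi\delta/(1+|y|)$. The factor $(\cos\eta)^{km}$ is smaller on $D$ than off it. So the prior probability of $D$ is at most its probability under the density proportional to $e^{y\eta}$ on $(-\pi/2,\pi/2)$. That density is bounded by $1+|y|$, and hence $D$ has prior probability at most $\pi\delta$. Outside $D$, (8) gives $P_\eta(|X_1|>b)\le2k/\delta^4=2\delta$. This proves (10).

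Suppose $y\ge0$, and write $\mu=y/m$. Let $\tau=\infty$ if $X_1>b$, and $\tau=1$ otherwise. Then $1\le W_\tau\le1+6A\delta$, and

$$R_\tau-\mu W_\tau=\frac{A}{m+1}E[X_1-\mu;\,X_1>b]\ge\frac{A}{m+1}(\mu-b-6\delta\mu).$$

It follows that $\ell(y,m)\ge yf(m)-Cb$.

Suppose $y<0$, and let $\tau=\inf\{t:X_t<-b\}$. On $\{\tau>t\}$ the posterior mean is at least the negative number $y/(m+t)-b$. Hence

$$R_\tau\ge\sum_{t\ge0}a^t\Big(\frac{y}{m+t}-b\Big).$$

By (10) and exchangeability, $P(\tau\le t)\le6t\delta$. Thus $1-(1-a)W_\tau\le6A\delta$, and so $1/W_\tau\le1-a+6A\delta$. Using (9) we obtain $R_\tau/W_\tau\ge y/m+|y|g(m)-Cb$. □

For the next lemma define

$$\gamma_\pm(y)=e^{\pm\pi y/2}\Big/\int_{-\pi/2}^{\pi/2}e^{y\eta}\,d\eta,$$

and note that $\gamma_+-\gamma_-=y$.

**LEMMA 4.** *Fix $m>0$, and let $k\to0$ and $y_k\to y$. In the state $(y_k,m)$ we have $P(|X_1|\le\delta)\to1$ and $E\theta^\pm\to\gamma_\pm/m$, where $\gamma_\pm=\gamma_\pm(y)$. Moreover*

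$$\gamma_-g(m)\le\liminf\ell(y_k,m)\le\limsup\ell(y_k,m)\le\max\{\gamma_+f(m),\ \gamma_-g(m)\}.$$

**PROOF.** Put $U=(\cos\eta)^k$. By dominated convergence, $U\to1$ in prior probability, and the normalizing constant $Z_k$ of the prior tends to $\int e^{y\eta}d\eta$. Since $dU=-\theta U\,d\eta$, the image under $U$ of the measure $\theta^\pm d\Pi$ has density

$$Z_k^{-1}\exp\{\pm y_k\arccos(u^{1/k})\}\,u^{m-1},\qquad0<u<1.$$

Again by dominated convergence,

$$\text{this density converges in }L^1\text{ to }\gamma_\pm u^{m-1}.\tag{11}$$

In particular $E\theta^\pm\to\gamma_\pm/m$.

Call an observation *small* if its modulus is at most $\delta$, and let $Q_t$ be the event that the first $t$ observations are small. Write $P_0$ for probability when $\eta=0$. Chebyshev's inequality gives $P_0(|X_1|>\delta)\le\delta^3$. Also $F_\eta(dx)=Ue^{\eta x}F_0(dx)$. Thus, for fixed $t$,

$$P_\eta(J\cap Q_t)=U^tP_0(J)+o(1),\tag{12}$$

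uniformly in $\eta$ and in events $J$ determined by $X_1,\dots,X_t$. In particular $P(Q_1)\to1$.

*Lower bound.* Let $\tau=\inf\{t:X_t<-\delta\}$. For $\eta\ge0$ we have $P_\eta(X_1<-\delta)\le\delta^3$, and so $w_\tau=(1-a)^{-1}+o(1)$. For $\eta<0$ we have $P_\eta(X_1>\delta)\le\delta^3$, and so (12) gives $w_\tau=(1-aU)^{-1}+o(1)$. Both errors are uniform in $\eta$. Hence $W_\tau\to(1-a)^{-1}$ and, by (11),

$$\frac{R_\tau}{W_\tau}\longrightarrow\frac{\gamma_+}{m}-\gamma_-(1-a)\sum_{t\ge0}\frac{a^t}{m+t}=\frac ym+\gamma_-g(m).$$

*Upper bound.* Let $\tau$ be any stopping time, and put $p_t=P_0(\tau>t)$. Split $\{\tau>t\}$ according to the first observation which is not small, if there is one by time $t$. Then (12) gives

$$U^tp_t-o(1)\le P_\eta(\tau>t)\le U^tp_t+\sum_{j<t}U^j(1-U)p_j+o(1).$$

The errors may be taken to be at most 1, so we may multiply by $a^t$ and sum. Uniformly in $\tau$ and $\eta$, we obtain

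$$\sum_ta^tp_tU^t-o(1)\le w_\tau\le\sum_ta^tp_tU^t\{1+A(1-U)\}+o(1).$$

Integrate these bounds against $\Pi$, $\theta^+d\Pi$ and $\theta^-d\Pi$, using (11). Uniformly in $\tau$,

$$W_\tau=\sum_ta^tp_t+o(1),\qquad R_\tau\le\sum_ta^tp_tc_t+o(1),\tag{13}$$

where

$$c_t=\frac{y}{m+t}+\frac{A\gamma_+}{(m+t)(m+t+1)}.$$

By (9),

$$c_0=\frac ym+\gamma_+f(m),\qquad(1-a)\sum_ta^tc_t=\frac ym+\gamma_-g(m).$$

Let $\lambda$ be the larger of these two numbers. The difference $c_{t+1}-c_t$ has the sign of $-y(m+t+2)-2A\gamma_+$. So $c_t$ either decreases throughout or is nonincreasing up to some point and nondecreasing thereafter. As $c_0\le\lambda$, the set $\{t:c_t>\lambda\}$ is either empty or of the form $\{t\ge t_0\}$.

In the first case $\sum_ta^tp_t(c_t-\lambda)\le0$ trivially. In the second, since $p_t$ is nonincreasing,

$$\sum_ta^tp_t(c_t-\lambda)\le p_{t_0}\sum_ta^t(c_t-\lambda)\le0.$$

Hence (13) gives $R_\tau\le\lambda W_\tau+o(1)$ uniformly in $\tau$, and $\limsup\nu(y_k,m)\le\lambda$. □

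**PROOF OF THEOREM 5.** Choose $\Sigma$ so that $e^{\pi\Sigma}=g(n)/f(n)$, and put $\gamma_\pm=\gamma_\pm(\Sigma)$. Then $\gamma_+f(n)$ and $\gamma_-g(n)$ have a common value $L>0$. Lemma 4 gives

$$\limsup_{k\to0}\ell(\Sigma,n)\le L.\tag{14}$$

Let $Y=\Sigma+X_1$ and $Q=\{|X_1|\le\delta\}$. The lower bound in Lemma 4 holds along every sequence $y_k\to\Sigma$, and $P(Q)\to1$. Therefore

$$\liminf E[\ell(Y,n+1);Q]\ge\gamma_-g(n+1).$$

By Jensen's inequality $EX_1^\pm\ge E\theta^\pm$, so

$$E[Y^\pm;Q^c]\ge EX_1^\pm-\delta-|\Sigma|P(Q^c)\ge\gamma_\pm/n-o(1).$$

For small $k$, both $f(n+1)-C\delta$ and $g(n+1)-C\delta$ are positive. Lemma 3 thus yields

$$\liminf E[\ell(Y,n+1);Q^c]\ge\frac{\gamma_+f(n+1)+\gamma_-g(n+1)}{n}.$$

Now $f(n+1)/f(n)=n/(n+2)$. The ratio of corresponding terms in the series for $g(n+1)$ and $g(n)$ is $(n+t)/(n+t+2)$, so $g(n+1)/g(n)>n/(n+2)$. Adding the contributions from $Q$ and $Q^c$,

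$$\liminf E\,\ell(Y,n+1)\ge L\Big\{\frac{n+1}{n}\,\frac{g(n+1)}{g(n)}+\frac1n\,\frac{f(n+1)}{f(n)}\Big\}>L\Big\{\frac{n+1}{n+2}+\frac1{n+2}\Big\}=L.$$

Comparison with (14) shows that $E\,\ell(Y,n+1)>\ell(\Sigma,n)$ for all small $k$. Since $E\,\mu(Y,n+1)=\mu(\Sigma,n)$, the same inequality holds for $\nu$. □

Theorem 5 concerns small $k$ only. We have not determined whether (2) holds in this family when $k$ is large.

## 5. A related conjecture

The nonparametric counterpart of the Bernoulli arm is the Dirichlet process arm of Clayton and Berry (1985). We conjecture that its index is a supermartingale whenever the base measure has a finite mean. Corollary 1 proves this when the base measure has two atoms. The simulation in Theorem 2 has a natural extension, since adding mass to the base measure amounts to mixing with an independent Dirichlet process. With three or more atoms, however, the index is no longer determined by a single ratio as in (4), and we have no substitute for the concavity argument in Corollary 1. The conjecture is left open.
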